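# Step-Size Limits of Diagonally Scaled Gradient Projection in Collaborative Content Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient projection with second-derivative (diagonal) scaling is a standard distributed method for server selection and routing. Applied to the $q$-norm of the link utilizations, it is known to converge when its step size is small enough. We bound the required step size from both sides, in terms of the ratio $U$ of the largest to the smallest link capacity. For every $q>2$, no step size works independently of $U$. This holds on one fixed network with 41 links, shortest-path routes, per-client server sets and lightly loaded servers, where the algorithm can oscillate forever with arbitrarily small steps. For $q\ge3$ and large $U$, the largest safe constant step size on this network is $U^{-1\pm O(1/q)}$ without the server barrier and $U^{-\Theta(q)}$ with it. On a larger network with the barrier, the synchronous algorithm without averaging needs $U^{\Omega(q)}$ iterations from a worst-case start, for every constant step size. For lightly loaded servers with separate access links, one extra term in the scaling factor makes the safe step size independent of $U$.**

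***Index Terms*—Content Distribution, Server Selection, Gradient Projection, Diagonal Scaling, Step Size, Lower Bounds**

## I. Introduction

In collaborative content distribution, each client divides its demand among several servers, and the operator wants the worst link utilization to be small. Zheng and Xia [1] replace the maximum utilization by a $q$-norm and enforce the server capacities with a barrier. They solve the resulting problem by gradient projection. Since the problem is ill-conditioned, they divide each flow adjustment by a second derivative. The same scaled iteration is a textbook routing algorithm [2] and a standard method for traffic assignment [4].

A main attraction of the scaling is that the step size becomes dimensionless. Automatic adaptation of the step size to the traffic level has been a motivation for second-derivative routing methods since [3]. However, the convergence result for the scaled algorithm [1, Theorem 5 and Corollary 6] only asks for a sufficiently small step size, with a threshold that may depend on the whole instance. One would like a threshold that depends only on the topology and on $q$.

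This paper shows that no such threshold exists for $q>2$, and measures the dependence on the capacity ratio $U$. Our contributions are as follows.

- We construct a fixed network on which the algorithm oscillates forever, for suitable capacities and demands, however small the step size is. The oscillation survives averaging of the iterates, variation of the step size over a wide range, and one-at-a-time updating (Theorem 1).
- We show that tuning a constant step size to the instance does not help. For $q\ge3$, the synchronous algorithm without averaging can need $U^{\Omega(q)}$ iterations to come within any fixed factor of the optimal congestion (Theorem 2).
- We give safe step sizes that nearly match the first result for $q\ge 3$ and large $U$ (Theorem 8 and Corollary 9). Without the barrier, both exponents of $U$ tend to $-1$ as $q$ grows. With the barrier, both are linear in $q$.

All results concern lightly loaded servers and a mild condition on the routes, stated in Section II. To our knowledge, these are the first non-convergence results for this algorithm at arbitrarily small step sizes.

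The paper is organized as follows. Section II describes the problem and the algorithm. Section III gives the lower bounds, and Section IV the safe step sizes. Section V reviews other related work, and Section VI concludes. The technical lemmas are proved in Section VII.

### A. Notation

The network has $m$ directed links, and link $e$ has capacity $u_e$. The *capacity ratio* is $\max_e u_e/\min_e u_e$. Server $i$ has capacity $K_i$, and client $j$ has demand $Q_j>0$. As in [1, Remark 2], each client has a set of allowed servers, with one fixed route from each. There are $n$ routes in total.

We write $x_p$ for the flow on route $p$, $y_e$ for the load of link $e$, and $z_i$ for the sending rate of server $i$. A flow vector is feasible if it is nonnegative and meets every demand exactly. Its congestion is $\mu(x)=\max_e y_e/u_e$, and the minimum congestion is $\mu^*$.

Throughout, $r=q-1$. The constructions have a parameter $L\to\infty$. We write $A\lesssim B$ for $A=O(B)$ and $A\ll B$ for $A=o(B)$. These estimates are uniform over flows and step sizes. They may depend on $q$ and on the constant $\underline a$ introduced below.

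## II. Problem Formulation and Motivation

### A. The Problem and the Scaled Algorithm

The problem is to minimize, over feasible $x$,
$$f(x)=\sum_e\Big(\frac{y_e}{u_e}\Big)^q-\epsilon^q\sum_i\ln(K_i-z_i).$$
Let $f^*$ be the minimum. We call an instance *regular* if it satisfies two conditions.

- R1: $K_i\ge 1+2\sum_jQ_j$ for every server $i$.
- R2: Every route has a link that lies on no other route of the same client.

R1 says that the servers are lightly loaded. In particular, the modification of the logarithm near $K_i$ that is used in [1] never takes effect. R2 holds, for instance, if each server has its own access link.

Define the *weight* of link $e$ as $w_e=qu_e^{-q}$. Its *cost* and *curvature* are the first two derivatives of its term in $f$:
$$c_e=w_ey_e^r,\qquad h_e=rw_ey_e^{r-1}.$$
Server $i$ has cost $\epsilon^q/(K_i-z_i)$ and curvature $\epsilon^q/(K_i-z_i)^2$. The cost of a route is the sum over its links and its server.

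In an update, a client chooses a cheapest route, called the *pivot*. For each of its other routes $p$, let $\Delta_p$ be the excess of the cost of $p$ over that of the pivot. Let $d_p$ be the total curvature of the links and servers that belong to exactly one of these two routes. The client moves the amount
$$\theta_p=\alpha\min\{x_p,\ \delta\Delta_p/d_p\}\tag{1}$$
from $p$ to the pivot, with $\theta_p=0$ if $x_p=0$. Here, $\delta$ is the step size and $\alpha\in[\underline a,1]$ is an averaging factor, where $\underline a>0$ is fixed. This is the algorithm (31)–(33) of [1].

In iteration $t$, every client updates once, with parameters $\alpha(t)$ and $\delta(t)$. In the *synchronous* algorithm they update simultaneously. We also consider updating one client at a time, in any order.

### B. Motivation: Overshoot and Oscillation

For $q>2$, an empty link has zero curvature, so (1) can overload it. Take $\epsilon=0$, $\alpha=1$ and one client of unit demand. Let all its flow be on a link of weight 1, and let the alternative be a link of weight $U^q$. The first update moves $\delta/r$, and it increases $f$ if $U^q(\delta/r)^r>q$. Thus, monotone descent can fail at step sizes of order $U^{-q/(q-1)}$.

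This does not disprove convergence. The overloaded link now has a large curvature, and the excess flow drains back. For a permanent oscillation, the network must empty that link again and again, although $f$ decreases while the excess drains. We arrange this with five clients in a cycle, each of which can push the next one off a shared link. Two of them overshoot in turn, and each overshoot prepares the empty links needed for the other.

## III. Oscillation of the Scaled Algorithm

### A. Main Results

For $q>2$, let
$$\nu=\frac{q-1}{q-2},\qquad k=5+6\nu+11\nu^2+8\nu^3 .$$
Note that $k\le125$ when $q\ge3$. We consider regular instances of two types.

- Type A: $\epsilon=0$, and the capacity ratio is at most $L^{q-2+k}$.
- Type B: $0<\epsilon\le\mu^*/L$, and the capacity ratio is at most $L^k$.

*Theorem 1 (Permanent Oscillation):* There is a network $\mathcal N$ with 41 links, in which every route is the unique minimum-hop path between its endpoints, with the following property. Fix $q>2$ and $\underline a\in(0,1]$, and let $L$ be sufficiently large. Then $\mathcal N$ carries an instance of each type, with a starting point, such that whenever
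$$\alpha(t)\in[\underline a,1],\qquad L^{-(q-2)}\le\delta(t)\le\tfrac1{200},\qquad \delta(t)\le(\ln L)^{-2}\ \text{ if }\alpha(t)<1\tag{2}$$
for all $t$, we have $f(x(t))\not\to f^*$, and $\mu(x(t))\ge L\mu^*$ for infinitely many $t$. This holds for both synchronous and one-at-a-time updating.

*Theorem 2 (Every Constant Step Size Is Slow):* For each $q>2$, there is a network with minimum-hop routes that carries, for all sufficiently large $L$, an instance of each type with the following property. For every $\delta>0$, there is a starting point from which the synchronous algorithm with $\alpha\equiv1$ and constant step size $\delta$ has $\mu(x(t))\ge L\mu^*$ for all $t\le L^{q-2}$.

**Remark 1** For $q\ge3$ and capacity ratio at most $U$, type B in Theorem 2 gives $U^{(q-2)/125}$ iterations. The bound $\epsilon\le\mu^*/L$ shows that the barrier parameter is small relative to the optimal congestion, as intended in [1].

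### B. The Network

There are six node-disjoint *ring links* $e_1,\dots,e_6$ and five *ring clients*. Client $j$ has a demand $Q_j$, a price scale $b_j$ and a *trunk*.

| $j$ | $Q_j$ | $b_j$ | ring links of the trunk | kind |
|---|---|---|---|---|
| 1 | $L^{11\nu+8\nu^2}$ | $L^{-r}$ | $e_1,e_6,e_5$ | gated |
| 2 | $L^{-2}$ | $L^{-r}$ | $e_2,e_4,e_1$ | plain |
| 3 | $L^{-4}$ | $L^{-3r}$ | $e_2,e_3$ | plain |
| 4 | $L^{8\nu}$ | $L^{-5r}$ | $e_4,e_6,e_3$ | gated |
| 5 | $1$ | $L^{r}$ | $e_4,e_5$ | plain |

A trunk traverses its ring links in the order listed. New links, called *connectors*, join consecutive ring links and join the last one to the client. The routes are as follows, and each starts at a server of its own.

- Every ring client has a *home route*: a *toll link* followed by a connector.
- A plain client has one more route: a connector followed by the trunk.
- A gated client has two more routes. Its *gate route* consists of a *gate link*, a connector and the trunk. Its *pulse route* consists of a toll link, a connector and the trunk.

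The head of each toll link and each gate link is a *background client*, whose only route is that link. Finally, there is an isolated *reference link*, with its own server and client.

This network has 41 links. The connectors between ring links are $1\to6$, $6\to5$, $2\to4$, $4\to1$, $2\to3$, $4\to6$, $6\to3$ and $4\to5$. From this list, every route is the unique minimum-hop path between its endpoints. R2 also holds.

Let $X_j$ be the flow of client $j$ on its trunk. For a gated client, $X_j=g_j+v_j$, where $g_j$ is the gate flow and $v_j$ the pulse flow. The ring loads are
$$\begin{aligned}y_1&=X_1+X_2,& y_2&=X_2+X_3,& y_3&=X_3+X_4,\\ y_4&=X_2+X_4+X_5,& y_5&=X_5+X_1,& y_6&=X_1+X_4.\end{aligned}$$
Set
$$w_1=w_2=w_3=w_5=1,\qquad w_4=\frac{L^{-6r}}{Q_4},\qquad w_6=\frac{L^{-10r}}{Q_1},$$
$$\zeta=\Big(\frac{L^{-6r}}{Q_1}\Big)^{1/(r-1)},\qquad \eta_j=\frac{b_j}{L^rQ_j}.$$
The demands satisfy $Q_4^{r-1}=L^{8r}$ and $Q_1^{r-1}=L^{11r}Q_4^r$. Hence,
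$$w_4Q_4^r=L^{2r},\quad w_6Q_1^r=(LQ_4)^r,\quad w_4=\eta_4,\quad w_6Q_4^{r-1}=\eta_1,\quad \zeta^{r-1}\le\eta_j .\tag{3}$$
Also, $\zeta\le L^{-6}$, $Q_1\ge L^{19}$ and $Q_1^{3/4}\ge LQ_4$.

The gate link of client $j$ has weight $b_j\zeta^{-r}$ and background demand $\zeta$. Its cost is therefore $b_j(1+g_j/\zeta)^r$, and its curvature is at least $rb_j/\zeta$. The reference link has weight 1 and demand $Q_1^{2/3}$.

The *toll* of a route consists of its server and all its links other than ring links and gate links. We can make each toll behave like a constant cost, using either background traffic or the barrier.

*Lemma 3:* The remaining data can be chosen to give an instance of either type in which the following hold.

1) For every feasible flow, the toll of a route of ring client $j$ has cost $(\tau+o(1))b_j$ and curvature $O(\eta_j)$. Here, $\tau=3$ for home routes, $\tau=2$ for pulse routes, and $\tau=0$ otherwise.
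2) If a link of weight 1 has load at least $Q_1^{3/4}$, then $\mu(x)\ge L\mu^*$.

*Proof:* See Section VII. ■

### C. Local Behavior of the Clients

Assume (2), and start with $g_1=g_4=0$. A *moment* is the state between two consecutive updates, or between two iterations of the synchronous algorithm. The *length* of an update is $\alpha\delta$. The *clock* at a moment is the sum of $\alpha(t)\delta(t)$ over the completed iterations. It tends to infinity.

While the clock advances by $s$, each client makes updates of total length within $1/200$ of $s$. A *tick* runs from a given moment until the clock has first advanced by at least $1/50$. It lasts at most $1/40$, and each client makes updates of total length at least $1/100$ during it.

We call ring client $j$

- *reset* if $X_j\le\zeta/L$, and *idle* if $X_j\le3\zeta$;
- *on* if it is plain and $X_j\ge Q_j/2$;
- *high* if it is gated and $v_j\ge e^{-16}\underline aQ_j$.

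A gated client *fires* when it makes an update whose pivot is the pulse route. The gate acts as a timer. It postpones the firing until the trunk has been emptied.

*Lemma 4:* Let $j\in\{1,4\}$.

1) At all times, $g_j\le2\zeta$.
2) If client $j$ is reset at some moment, it stays idle until it fires, and it does not fire during the next three ticks.
3) Suppose that from some moment until client $j$ fires, clients $1,2,5$ (if $j=1$) or clients $1,3,4$ (if $j=4$) are idle. Then client $j$ fires within 4 units of clock time, and $v_j\ge\underline aQ_j/2$ right afterwards.

*Proof:* See Section VII. ■

A client is *expelled* if its pivot is the home route and each of its other routes satisfies
$$\Delta_p/d_p\ge x_p\ln^2L.\tag{4}$$
A plain client is *admitted* if its pivot is the trunk route and its home route satisfies (4).

Under (4), an update multiplies $x_p$ by at most $\exp(-\alpha\delta\ln^2L)$. If $\delta\ln^2L\le1$, this follows from (1). Otherwise $\alpha=1$ by (2), and the route is emptied. Over one tick, the factor is at most $\exp(-\ln^2L/100)$, which is smaller than any fixed power of $L$. Therefore:

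- The trunk flow of an expelled client does not increase. A client expelled throughout a tick ends it reset.
- The trunk flow of an admitted client does not decrease. A client admitted throughout a tick ends it on.

*Lemma 5:* The following hold in every feasible state with $g_1,g_4\le2\zeta$.

1) If client 1 is high, clients 2 and 4 are expelled.
2) If client 4 is high and client 1 is idle, clients 2 and 5 are expelled.
3) If client 5 is on and $X_1\le4/L$, client 1 is expelled.
4) If client 2 is on and client 4 is idle, client 3 is expelled.
5) Suppose client 4 is idle. Then client 2 is admitted if client 1 is idle, client 3 is admitted if client 2 is idle, and client 5 is admitted if $X_1\le L/2$.
6) The pivot is the home route for client 1 if $y_5\ge1/2$, for client 2 if $X_1\ge4/L$, and for client 4 if client 3 is on.

*Proof:* See Section VII. ■

An overshoot, in contrast, decays only at a bounded rate in clock time.

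*Lemma 6:* Let $v_j^+$ be the pulse flow after an update of client $j$.

1) We have $v_1^+\ge e^{-3\alpha\delta}v_1$ if $v_1\ge2Q_4$, or if $v_1\ge2$ and client 4 is idle. We have $v_4^+\ge e^{-3\alpha\delta}v_4$ if $v_4\ge2$ and client 1 is idle.
2) If $y_5\ge1/2$ and client 4 is idle, then $v_1^+\le(1-c_0\alpha\delta)v_1$, where $c_0>0$ depends only on $q$.

*Proof:* See Section VII. ■

### D. The Analysis of Oscillation

*Lemma 7:* Suppose $v_1\ge\underline aQ_1/2$ at some moment. Then, within clock time $O(\ln L)$, there is first a tick during which $y_5\le2$, and then another moment at which $v_1\ge\underline aQ_1/2$.

*Proof:* We follow four stages. Whenever we say that some conditions persist, each is a condition on one client, and that client's update preserves it as long as all the conditions hold. The argument thus covers both ways of updating.

*Stage 1: client 1 resets the ring.* By Lemma 6(1), client 1 is high for two ticks. By Lemma 5(1), clients 2 and 4 are reset after the first tick and remain so during the second. By Lemma 5(5), client 3 is on after the second. By Lemma 5(5)–(6), the conditions
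$$\text{clients 2 and 4 are reset, and client 3 is on}$$
persist up to and including the first moment at which $X_1<4/L$.

*Stage 2: the overshoot decays and client 5 takes over.* By Lemma 6(2), $v_1$ falls to at most $L/4$ within clock time $O(\ln L)$. By Lemma 6(1), it stays above $L/6$ for one more tick. It does not increase, by Lemma 5(6). Hence $X_1\le L/2$ during this tick, and client 5 ends it on, by Lemma 5(5).

From now on, as long as client 4 is idle, client 5 stays on and $X_1$ does not increase, by Lemma 5(5)–(6). By Lemma 6(2), and since $g_1\le2\zeta$, the flow $X_1$ falls below $4/L$ within a further $O(\ln L)$. At the first such moment, client 4 is still reset.

*Stage 3: client 4 fires.* By Lemma 4(2), client 4 stays idle until it fires, and it does not fire for three ticks. Until it fires, client 5 is on and $X_1\le4/L$, so $y_5\le2$. The three ticks act as follows.

- After the first, client 1 is reset, by Lemma 5(3).
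- After the second, client 2 is on, by Lemma 5(5).
- After the third, client 3 is reset, by Lemma 5(4).

Each of these conditions persists until the firing, for the same reason. By Lemma 4(3), client 4 fires within 4 more units of clock time. Right afterwards, $v_4\ge\underline aQ_4/2$ and client 1 is still reset.

*Stage 4: client 1 fires.* By Lemma 4(2), client 1 stays idle until it fires, and it does not fire for three ticks. By Lemma 6(1), client 4 is high until client 1 fires or 4.5 units of clock time have passed. By Lemma 5(2), clients 2 and 5 are reset after one tick and remain so in that period. By Lemma 4(3), client 1 fires within 4 further units, which is inside the period. Then $v_1\ge\underline aQ_1/2$. ■

*Proof:* (of Theorem 1) Start with $v_1=Q_1$ and the other ring clients at home. By Lemma 7, $y_5\le2$ at the end of infinitely many iterations, and $y_5\ge\underline aQ_1/2$ at the end of infinitely many others. In the latter iterations, $\mu(x)\ge L\mu^*$ by Lemma 3(2).

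All minimizers of $f$ have the same link loads, by strict convexity. By compactness, $f(x(t))\to f^*$ would therefore force $y_5$ to converge, which it does not. ■

*Proof:* (of Theorem 2) The network is a disjoint union of $M+1$ copies of $\mathcal N$ and two copies of a *switch*. The constant $M$ is chosen below and depends only on $q$.

A switch has $F=\lceil400r\rceil$ clients of demand $Q_1$, and two servers. One server has an outgoing link of weight 1, and the other has one of weight $Q_1^{-r}$. Connectors join the head of each of these links to every client of the switch. The proof of Lemma 3 covers this larger network too. There are three cases.

**Case 1:** $\delta<L^{-(q-2)}$. Start one copy of $\mathcal N$ with $v_1=Q_1$. The proofs of Lemmas 4(1) and 6(1) do not use the lower bound on $\delta$. Hence $v_1(t)\ge e^{-3}Q_1$ for $t\le L^{q-2}$.

**Case 2:** $L^{-(q-2)}\le\delta\le1/200$. Let $\xi(t)$ be the trajectory of $\mathcal N$ in Theorem 1, and let $T=\lceil(\ln L)/\delta\rceil$. By Lemma 7 with $\underline a=1$, there is a constant $M$ such that every interval $[t,t+MT]$ contains a time $t'$ with $v_1(t')\ge Q_1/2$. By Lemma 6(1), $v_1\ge Q_1^{3/4}$ throughout $[t',t'+T]$. That interval contains one of $t,t+T,\dots,t+MT$. Start the copies at $\xi(0),\xi(T),\dots,\xi(MT)$. Then some copy has $y_5\ge Q_1^{3/4}$ at every time.

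**Case 3:** $\delta>1/200$. Suppose all the flow of a switch is on one of its two main links. That link has cost $c\ge1$ and curvature $rc/(FQ_1)$. Everything else on the two routes of a client has cost $o(1)$ and curvature $o(1/Q_1)$. Thus,
$$\delta\Delta_p/d_p=(1-o(1))\,\delta FQ_1/r>Q_1,$$
and all the flow moves to the other link. Start the two switches in opposite states. Then a link of weight 1 has load $FQ_1$ at every time.

In each case, Lemma 3(2) completes the proof. ■

## IV. Safe Step Sizes

We now show that Theorem 1 is nearly the worst that can happen, and that a small change to the algorithm removes the dependence on $U$. Let $W_p$ be the total weight of the links that belong to exactly one of $p$ and the pivot.

*Theorem 8 (Global Convergence):* Consider a regular instance with $q\ge2$ and capacity ratio at most $U$. Run the synchronous algorithm with $\alpha(t)\in[\underline a,1]$ and a constant step size $\delta>0$. Then $f(x(t))$ decreases to $f^*$, from every feasible start, in each of the following cases.

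1) $\epsilon=0$ and $\delta\le(8n)^{-1}(mU^q)^{-1/(q-1)}$.
2) $\delta\le\big(8m(qn)^{q-1}U^q\big)^{-1}$.
3) $q=2$ and $\delta\le1/(8n)$.
4) $\delta\le1/(8n)$, and $d_p$ in (1) is replaced by $d_p+r\big(W_p\Delta_p^{r-1}\big)^{1/r}$.

*Proof:* For a link or server $e$, let $\Theta_e$ be the sum of the $\theta_p$ for which $e$ contributes to $d_p$. The load of $e$ changes by at most $\Theta_e$ in one iteration.

The error in linearizing the term of a link is at most $\frac12rw_e(y_e+\Theta_e)^{r-1}\Theta_e^2$. Separate the cases $\Theta_e\le y_e/r$ and $\Theta_e>y_e/r$, and use $(1+1/r)^{r-1}<4$. This bounds the error by
$$2h_e\Theta_e^2+2r^rw_e\Theta_e^{r+1}.$$
For $q=2$, the first term alone suffices. It also suffices for a server, whose curvature varies by at most a factor of 4 under R1.

There are at most $n$ moves, so the power mean inequality gives
$$f(x^+)\le f(x)-\sum_p\theta_p\Delta_p+2\sum_p\theta_p\Big(nd_p\theta_p+(rn)^rW_p\theta_p^r\Big).\tag{5}$$
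In every case, $nd_p\theta_p\le n\delta\Delta_p\le\Delta_p/8$. We claim that also $(rn)^rW_p\theta_p^r\le\Delta_p/8$, except in case 3, where this term is absent. We may assume $\theta_p>0$. Let $w_{\min}$ be the least weight, so that $W_p\le mU^qw_{\min}$.

In case 1, $\Delta_p$ is at most the total cost of the links of $p$ outside the pivot. Since $h_e=rw_e^{1/r}c_e^{1-1/r}$, subadditivity gives $d_p\ge rw_{\min}^{1/r}\Delta_p^{1-1/r}$. Hence $\theta_p^r\le(\delta/r)^r\Delta_p/w_{\min}$.

In case 2, R2 gives $d_p\ge w_{\min}x_p^{r-1}$. Hence $\theta_p^r\le x_p^{r-1}\delta\Delta_p/d_p\le\delta\Delta_p/w_{\min}$.

In case 4, the added term gives $W_p\theta_p^r\le(\delta/r)^r\Delta_p$.

In each case, the claim follows from the bound on $\delta$. Thus (5) yields $f(x^+)\le f(x)-\frac12\sum_p\theta_p\Delta_p$, and so $\theta_p\Delta_p\to0$. The denominators in (1) are bounded above on the feasible set, so $x_p\Delta_p\to0$. By convexity, $f(x)-f^*\le\sum_px_p\Delta_p$. ■

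Call $\bar\delta$ *safe* for a class of instances if every constant $\delta\le\bar\delta$ gives $f(x(t))\to f^*$ for the synchronous algorithm with $\alpha\equiv1$, on every instance of the class and from every start. Let $\delta^*(U)$ be the supremum of the safe values for regular instances on $\mathcal N$ with capacity ratio at most $U$. Define $\delta_0^*(U)$ likewise for instances with $\epsilon=0$.

*Corollary 9:* For each $q\ge3$, there is a constant $c_q>0$ such that, for all sufficiently large $U$,
$$c_qU^{-q/(q-1)}\le\delta_0^*(U)\le U^{-(q-2)/(q+123)},\qquad c_qU^{-q}\le\delta^*(U)\le U^{-(q-2)/125}.$$

*Proof:* The lower bounds are cases 1 and 2 of Theorem 8. For the upper bounds, apply Theorem 1 to type A with $L=U^{1/(q+123)}$, and to type B with $L=U^{1/125}$. ■

**Remark 2** The quantity $W_p$ depends only on the capacities along two routes. A client can collect it with the messages that already carry the second derivatives. The modified algorithm of case 4 is therefore still distributed.

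## V. Other Related Work

The convergence analysis in [1] follows Tsitsiklis and Bertsekas [5] and Luo and Tseng [6]. In these works, the admissible step size depends on bounds for the derivatives of the link costs. Theorem 1 does not contradict them. It shows that, for the scaled algorithm with power costs, a dependence on the capacities cannot be removed by a better proof.

The closest negative results that we know concern Newton's method for general convex functions. Karimireddy, Stich and Jaggi [7] observe that descent on $e^{-x}+x$ can require an exponentially small step. Zozoulenko et al. [8] show that no fixed damping makes Newton's method globally convergent on $\sqrt{1+x^2}$. Both examples use a curvature that vanishes at infinity. Iteratively reweighted least squares, a Newton-type method for $\ell_p$ regression, is also known to diverge often for $p>3$; see [9]. These results do not give a sustained oscillation at small step sizes for increasing power costs on a network.

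Several ingredients are borrowed. An odd cycle of inhibitions is the principle of the ring oscillator and of the repressilator [12]. Bounding a linearization error by a quadratic term plus a $q$-th power, as in (5), is the basis of iterative refinement for $\ell_p$ regression [10]. The extra term in Theorem 8(4) is a per-route version of the gradient regularization of Doikov, Mishchenko and Nesterov [11], and it is related to the padding in [9].

## VI. Conclusion

Diagonal scaling makes the step size dimensionless, but for $q>2$ it does not make the step size independent of the capacities. On one fixed network, the safe step size is a power of the capacity ratio. Without the barrier, we have found its exponent up to $O(1/q)$. With the barrier, we have found it up to a constant factor for $q\ge3$.

The exact exponents for a given $q$ remain open. Our examples require very large capacity ratios, and they say nothing about the random networks used in the experiments of [1]. The lower bounds do not cover line searches or step sizes that tend to zero. Finally, Theorem 8(4) gives a capacity-independent step size, but we have not proved a capacity-independent iteration bound for it.

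## VII. Proofs of the Technical Lemmas

Let $\phi_j$ and $\psi_j$ denote the total cost and the total curvature of the ring links on the trunk of client $j$.

*Proof:* (of Lemma 3) Give each connector the weight $\omega=(L^6Q_1)^{-r}$. Its load is $O(Q_1)$. Its cost is thus $O(L^{-6r})$, which is $o(b_j)$, and its curvature is $O(L^{-6r}/Q_1)$, which is $O(\eta_j)$, for every $j$.

For type A, let $\epsilon=0$ and choose the $K_i$ to satisfy R1. Give each toll link of client $j$ the background demand $Y_j=L^rQ_j$ and the weight $\tau b_jY_j^{-r}$. Its load lies in $[Y_j,(1+L^{-r})Y_j]$. Its cost is therefore $(\tau+o(1))b_j$, and its curvature is $O(b_j/Y_j)=O(\eta_j)$.

For type B, give each toll link the weight $\omega$ and background demand 1, so that it obeys the same estimates as a connector. Let $\epsilon^q=L^{2r}Q_1$. Give the server of each home or pulse route of client $j$ the capacity $\epsilon^q/(\tau b_j)$. Give every other server the capacity $L^{6r}\epsilon^q$.

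All these capacities are at least $L^rQ_1/3$, while the total demand is $O(Q_1)$. Hence R1 holds. A server of the first kind has cost $(\tau+o(1))b_j$ and curvature $O(b_j/(L^rQ_1))=O(\eta_j)$. The other servers obey the estimates of a connector. This proves part 1.

All weights are at most $(L\zeta)^{-r}$. They are at least $(L^{r+5}Q_1)^{-r}$ for type A and at least $\omega$ for type B. We also have
$$Q_1/\zeta=L^{6\nu}Q_1^\nu=L^{k-5}.$$
The ratio of the weights is thus at most $L^{r(r-1+k)}$ or $L^{rk}$, respectively. Taking $q$-th roots gives the stated capacity ratios.

The utilization of a link is $(c_ey_e/q)^{1/q}$. That of the reference link is always $q^{-1/q}Q_1^{2/3}$. Send every ring client home, and put the flow of each switch, if any, on its link of weight $Q_1^{-r}$. Every link other than a reference link then has $c_ey_e\lesssim\max\{Q_1,L^{2r}\}$, and hence utilization $O(Q_1^{1/2})$. It follows that
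$$\mu^*=q^{-1/q}Q_1^{2/3}.$$
Part 2 follows because $Q_1^{1/12}\ge L$. For type B, we also get $\epsilon\le L^2Q_1^{1/2}\ll\mu^*/L$, because $Q_1\ge L^{19}$. ■

*Proof:* (of Lemma 4) We omit the index $j$. The gate and pulse routes share the trunk. The cost of the pulse route minus that of the gate route is therefore
$$b\big(2-(1+g/\zeta)^r+o(1)\big).$$
The gate route can be the pivot only if $(1+g/\zeta)^r\le2.1$, which implies $g\le1.1\zeta/r$. The pulse route can be the pivot only if $(1+g/\zeta)^r\ge1.9$, which implies $g\ge0.64\zeta/r$.

When the gate route is the pivot, the gaps of the home and pulse routes are at most $(2+o(1))b$ and $(1+o(1))b$. Both denominators are at least $rb/\zeta$. Hence $g$ grows by at most $4\alpha\delta\zeta/r$ in one update. Part 1 follows.

The pulse flow increases only when the client fires. A reset client therefore stays idle until then. Starting from $g\le\zeta/L$, it needs updates of total length at least $0.15$ before it can fire. Three ticks last at most $0.075$. This proves part 2.

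For part 3, we first show that $\psi\lesssim\eta$ and $\phi\ll b$.

- For $j=4$, we have $y_3,y_6\le6\zeta$ and $y_4\le2$. By (3), $\psi_4\lesssim\zeta^{r-1}+w_4\lesssim\eta_4$. Then $\phi_4\lesssim\psi_4\ll b_4$.
- For $j=1$, we have $y_1,y_5\le6\zeta$ and $y_6\le2Q_4$. By (3), $\psi_1\lesssim\eta_1$. Then $\phi_1\lesssim Q_4\psi_1\ll b_1$.

The pulse route now costs $(2+o(1))b$. So the home route is not the pivot, and its gap is at least $0.9b$. It carries at least $Q/2$.

If the pivot is the gate route, the denominator for the home route is at most $2.2rb/\zeta$. Then $g$ grows by at least $\alpha\delta\zeta/(3r)$. Such updates occur only while $g\le1.1\zeta/r$, so their total length is at most $3.3+1/200$. Hence the client fires within clock time 4.

At the firing, the denominator for the home route is $O(\eta)$. Thus,
$$\delta\Delta_p/d_p\gtrsim L^{-(r-1)}\,b/\eta=LQ .$$
By (1), a fraction $\alpha$ of the home flow moves to the pulse route. ■

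*Proof:* (of Lemma 5) We first note that client $j$ is expelled if
$$\phi_j\ge Lb_j\qquad\text{and}\qquad\phi_j/\psi_j\gtrsim LX_j.\tag{6}$$
Indeed, the pivot is then the home route, and each other route has $\Delta_p\gtrsim\phi_j$. Its denominator is $O(\psi_j+\eta_j)$, plus $O(b_j/\zeta)$ for a gate route. We have $\phi_j/\eta_j\ge LQ_j$, and $\phi_j\zeta/b_j\ge L\zeta\ge Lg_j/2$. So $\Delta_p/d_p\gtrsim Lx_p$, which implies (4).

We check (6) in parts 1–4. We use (3), the fact that all ring weights are at most 1, and the inequality $\phi_j/h_e\ge y_e/r$ for each loaded ring link of the trunk.

1) For client 2, $\phi_2\gtrsim Q_1^r$ and $\psi_2\lesssim Q_1^{r-1}$. For client 4, $\phi_4\ge c_6\gtrsim(LQ_4)^r$. Moreover, $h_3+h_4\lesssim Q_4^{r-1}$ and $\phi_4/h_6\gtrsim Q_1$. Thus $\phi_4/\psi_4\gtrsim LQ_4$.

2) For $j\in\{2,5\}$, we have $\phi_j\ge c_4\gtrsim L^{2r}\gg Lb_j$ and $\phi_j/h_4\gtrsim Q_4$. The other ring links of these trunks have load at most 2, and hence curvature $O(1)$. Thus $\phi_j/\psi_j\gtrsim L\ge LX_j$.

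3) Here $\phi_1\ge2^{-r}\gg Lb_1$. Also $\psi_1\lesssim1$, since $y_1,y_5\le2$ and $h_6\lesssim\eta_1$. Finally, $LX_1\le4$.

4) Here $\phi_3\gtrsim Q_2^r=L^{-2r}\gg Lb_3$ and $\psi_3\lesssim Q_2^{r-1}$. The ratio is $\gtrsim Q_2=L^2Q_3$.

For part 5, a plain client is admitted if $\phi_j\le1.5b_j$ and $\psi_j\lesssim b_j/(LQ_j)$. Indeed, the home route then has a gap of at least $b_j$, and $\Delta_p/d_p\gtrsim LQ_j$. Since client 4 is idle, $y_4\le2$, and link $e_4$ contributes only $O(L^{-6r})$ to any cost or curvature. The three claims follow from these estimates:

| $j$ | loads | $\phi_j$ | $\psi_j$ | $b_j/(LQ_j)$ |
|---|---|---|---|---|
| 2 | $y_1,y_2\lesssim L^{-2}$ | $O(L^{-2r})$ | $O(L^{-2(r-1)})$ | $L^{-(r-1)}$ |
| 3 | $y_2,y_3\lesssim L^{-4}$ | $O(L^{-4r})$ | $O(L^{-4(r-1)})$ | $L^{-3(r-1)}$ |
| 5 | $y_5\le L$ | $\le L^r+o(1)$ | $O(L^{r-1})$ | $L^{r-1}$ |

For part 6, the three hypotheses give $c_5\ge2^{-r}$, $c_1\ge4^rb_2$ and $c_3\ge(L^{-4}/2)^r$, respectively. In each case, the trunk of the client $j$ in question costs more than $4b_j$. This exceeds the cost of its home route. ■

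*Proof:* (of Lemma 6) In each case of part 1, every ring link of the trunk has load at most $2v_j$.

If the pivot is the home route, the pulse route has $\Delta_p\le\phi_j$ and $d_p\ge\psi_j$. Then $\Delta_p/d_p\le\max_e y_e/r\le2v_j$, where the maximum is over those ring links. If the pivot is the gate route, then $\Delta_p/d_p\le2\zeta\le2v_j$. If the pivot is the pulse route, $v_j$ does not decrease. Hence,
$$v_j^+\ge(1-2\alpha\delta)v_j\ge e^{-3\alpha\delta}v_j .$$

In part 2, the pivot is the home route, and the pulse route has $\Delta_p\gtrsim y_5^r$. We have $y_1,y_6\le y_5+1\le3y_5$, so $d_p\lesssim y_5^{r-1}$. Therefore $\Delta_p/d_p\ge c_0y_5\ge c_0v_1$ for some $c_0\in(0,1]$. The claim follows from (1). ■
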